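\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Cor}[Theo]{Corollary}
\theoremstyle{remark}
\newtheorem{Rema}[Theo]{Remark}

\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\cV{{\mathcal V}}
\def\cB{{\mathcal B}}
\def\cS{{\mathcal S}}
\def\dt{{\mathrm d}}
\def\expo{{\mathrm e}}
\def\one{{\mathbf 1}}
\newcommand{\Hyp}[1]{\ensuremath{(\mathcal H_{#1})}}
\newcommand{\Ass}[1]{\ensuremath{(\mathcal A_{#1})}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp conditions for the exponential ergodicity of generalized Zig-Zag processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
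\maketitle

\begin{abstract}
We consider velocity jump processes in $\RR^d$, $d\geq1$, with bounded velocities. F\'etique gave a sufficient condition for their exponential ergodicity, which compares the jump rates of outward and inward runs. We find the optimal constant in this comparison and the optimal exponential weight in the convergence, under weaker assumptions on the rates. We assume a local mixing condition, which is necessary and is missing from the original statement. We then turn to processes whose rate is bounded above and below, whose jump kernel is uniformly non-degenerate, and whose coefficients vary slowly at infinity. Such a process is exponentially ergodic if and only if some nonnegative Lipschitz function decreases at a uniform rate along its averaged velocity field outside a compact set. This criterion is made explicit in dimension one, for asymptotically homogeneous fields, and for a run-and-tumble model of chemotaxis with continuous response.
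\end{abstract}

\noindent\textbf{MSC Classification 2020:} 60J25, 60J76, 37A25, 92C17.

\tableofcontents

\section{Introduction}

A swimming bacterium moves along straight runs, separated by short random reorientations. It climbs a chemical gradient by adjusting the frequency and the outcome of these reorientations \cite{ODA}. A standard model for this motion is the piecewise-deterministic Markov process \cite{Dav} $Z_t=(X_t,V_t)$ on $E=\RR^d\times\cV$ with generator
\begin{equation}\label{gen}
Lh(x,v)=v\cdot\nabla_xh(x,v)+\lambda(x,v)\int_{\cV}\big(h(x,v')-h(x,v)\big)Q(x,v,\dt v').
\end{equation}
Here $\cV$ is a compact subset of the closed unit ball, the rate $\lambda\geq0$ is a Borel function and $Q$ is a Markov kernel. Following F\'etique \cite{F}, we call $Z$ a generalized Zig-Zag process. Its invariant measure is in general unknown, and may not exist. We ask how much bias is needed for $Z$ to converge exponentially fast to an equilibrium.

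\bigskip
In dimension one, exponential convergence was proved for two velocities in \cite{FGM12,FGM16,BR}, and for uniformly distributed new velocities by Calvez, Raoul and Schmeiser \cite{CRS}. Mischler and Weng \cite{MW} treated the rate $1+\chi\sgn(x\cdot v)$ with the uniform kernel in every dimension. Evans and Yolda\c s allowed non-radial attractants \cite{EY1} and, in the plane, kernels that depend on the turning angle \cite{EY2}. Unbounded velocities lead to subexponential estimates \cite{EY2,BEZ}. For the Zig-Zag and bouncy particle samplers, whose invariant measure is prescribed, we refer to \cite{BRZ,DBCD,DGM}.

The work closest to ours is \cite{F}, where $\lambda$ and $Q$ have no prescribed form and are only subject to inequalities. Its main theorem asks the outward jump rate to exceed the inward one by an explicit factor. Like the other ergodicity results just cited, it is a sufficient condition. We sharpen it in two ways. First, we determine the exact threshold for the class of processes defined by such inequalities. Second, for non-degenerate and slowly varying coefficients, we give a condition which is necessary and sufficient for each individual process.

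\subsection*{Framework}

We always assume that the process is well defined and does not explode, which is the case if $\lambda$ is bounded on bounded sets. Its semigroup is $(P_t)$. We write $\cB(y,R)$ for closed balls, $E_R=\cB(0,R)\times\cV$, $z=(x,v)$, and $\|\mu\|_f=\int f\,\dt|\mu|$. The radial velocity is
\[
\theta=\theta(x,v)=\frac{x\cdot v}{|x|},\qquad \theta(0,v)=0 .
\]
As in \cite{F}, the process is \emph{exponentially ergodic} if there are a probability measure $\pi$, a number $\omega>0$ and finite constants $C_z$ such that $\|P_t(z,\cdot)-\pi\|_1\leq C_z\expo^{-\omega t}$ for all $z\in E$ and $t\geq0$.

Let $\Delta,\lambda_{\min},\lambda_{\max},\ell>0$, let $p,\theta_0,\bar\theta\in(0,1]$ and let $\delta_0\in(0,\theta_0)$. The next four assumptions are only required for $|x|\geq\Delta$.
\begin{itemize}
\item[\Hyp1:] $\lambda(x,v)\geq\lambda_{\min}$ if $|\theta|\leq\delta_0$;
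\item[\Hyp2:] $\lambda(x,v)\leq\lambda_{\max}$ if $\theta\leq-\theta_0+\delta_0$;
\item[\Hyp3:] $Q\big(x,v,\{v':\theta(x,v')\leq-\theta_0\}\big)\geq p$ if $\theta>-\bar\theta$;
\item[\Hyp4:] $\lambda(x,v)\geq\ell\,\theta$.
\end{itemize}
These assumptions concern confinement only. For uniqueness of the equilibrium we need local mixing:
\begin{itemize}
\item[\Hyp0:] for every $R$ there are $t,\varepsilon>0$ such that $\|P_t(z,\cdot)-P_t(z',\cdot)\|_1\leq2(1-\varepsilon)$ for all $z,z'\in E_R$.
\end{itemize}
Proposition \ref{access} gives a simple way to check \Hyp0. Set $\theta_1=\max(\theta_0,\bar\theta)$ and, with $\theta_0/0=+\infty$,
\begin{equation}\label{kappa}
\kappa=p\min\Big(\theta_1,\frac{\theta_0}{1-p}\Big)\in[p\theta_0,1],
\qquad
\alpha_*=p\Big(\ell-\frac{\lambda_{\max}}{\kappa}\Big).
\end{equation}

\begin{Theo}\label{main}
Let $d\geq1$.
\begin{enumerate}
\item[(a)] Assume \Hyp0--\Hyp4 and $\kappa\ell>\lambda_{\max}$. Then the process is exponentially ergodic. More precisely, it has a unique invariant probability measure $\pi$, and for every $\alpha\in(0,\alpha_*)$ we have $\int\expo^{\alpha|x|}\dt\pi<\infty$ and, for some $C,\omega>0$,
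\begin{equation}\label{conv}
\|P_t(z,\cdot)-\pi\|_{\expo^{\alpha|\cdot|}}\leq C\expo^{\alpha|x|-\omega t},\qquad z\in E,\ t\geq0 .
\end{equation}
\item[(b)] Both constants in \eqref{kappa} are optimal. For all $p,\theta_0,\bar\theta,\lambda_{\max},\ell$ there is a process with $\cV=\cB(0,1)$ which satisfies \Hyp0--\Hyp4 with these constants, and which has no invariant probability measure if $\kappa\ell\leq\lambda_{\max}$, while $\int\expo^{\alpha_*|x|}\dt\pi=\infty$ if $\kappa\ell>\lambda_{\max}$.
\end{enumerate}
\end{Theo}

Let us compare this with \cite[Theorem 1.2]{F}. There, $\lambda\geq\lambda_{\min}$ everywhere, $\lambda\leq\lambda_{\max}$ whenever $\theta\leq0$, and \Hyp3 holds at all positions. Moreover $\lambda\geq\beta\lambda_{\max}$ when $\theta\geq\theta_*$ and $|x|\geq\Delta$, where
\begin{equation}\label{old}
\beta>\frac1{(p\theta_0)^2},\qquad \theta_*<(p\theta_0)^2\,\frac{\lambda_{\min}}{\lambda_{\max}} .
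\end{equation}
These conditions give \Hyp1--\Hyp4 with $\ell=\min(\beta\lambda_{\max},\lambda_{\min}/\theta_*)$. Theorem \ref{main} therefore replaces $(p\theta_0)^2$ by $\kappa\geq p\theta_0$ in both inequalities \eqref{old}, and no larger number works in either of them (Remark \ref{bothsharp}). For instance, if $p=\theta_0=1/2$ and $\bar\theta=1$, the requirement $\beta>16$ becomes $\beta>2$.

\begin{Rema}\label{counter}
Assumption \Hyp0 follows from \eqref{conv}, so it cannot be weakened. No such assumption appears in \cite[Theorem 1.2]{F}, but one is needed there too. Take $\lambda=1$ for $\theta\leq0$ and $\lambda=5$ for $\theta>0$, and let the new velocity be $-\max(|v|,1/2)\,x/|x|$, with any fixed direction at $x=0$. The hypotheses of \cite{F} hold with $p=\bar\theta=1$, $\theta_0=1/2$, $\theta_*=1/8$ and $\beta=5$. Yet every speed in $[1/2,1]$ is conserved, so the process is not ergodic. What fails is the claim of \cite[Proposition 3.3]{F} that the process is irreducible and aperiodic, with compact sets petite. Whenever that claim is true, it can replace \Hyp0 in Theorem \ref{main}(a), by Proposition \ref{lyap} and \cite[Theorem 5.2]{DMT}.
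\end{Rema}

Theorem \ref{main} is optimal for a class, but a given process may be ergodic without satisfying its hypotheses. Our second result decides the question process by process. Write $K=\lambda Q$. Call a Markov kernel $Q_0$ on $\cV$ \emph{non-degenerate} if there are $n\geq1$, $c_0>0$ and a probability measure $\nu$ such that $Q_0^n(v,\cdot)\geq c_0\nu$ for all $v$, and $0$ is interior to the convex hull of the support of $\nu$. The measure $\nu$ may be discrete. Instead of \Hyp0--\Hyp4, we now assume:
\begin{itemize}
\item[\Ass1:] $0<\lambda_{\min}\leq\lambda\leq\Lambda<\infty$ on $E$;
\item[\Ass2:] $Q(x,v,\cdot)\geq cQ_0(v,\cdot)$ on $E$, for some $c>0$ and some non-degenerate $Q_0$;
\item[\Ass3:] there are Borel sets $D_x\subset\cV$ such that, for every $r>0$, as $|x|\to\infty$,
\[
\varepsilon_r(x):=\sup_{|y-x|\leq r}\Big(\sup_{v\notin D_x}\|K(y,v,\cdot)-K(x,v,\cdot)\|_1+\sup_{v\in\cV}Q(y,v,D_x)\Big)\longrightarrow0 .
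\]
\end{itemize}
Assumption \Ass3 says that the coefficients vary slowly at infinity, except on rarely chosen velocities. For the rate $1+\chi\sgn(x\cdot v)$ and the uniform kernel on the ball, one can take $D_x=\{v:|\theta(x,v)|\leq|x|^{-1/2}\}$.

If the position is frozen at $x$, the velocity is a jump process with kernel $K(x,\cdot,\cdot)$. Under \Ass1 and \Ass2 it has a unique invariant law $m_x$, and we define the \emph{averaged velocity}
\[
b(x)=\int_\cV v\,m_x(\dt v).
\]
For example, if $Q(x,v,\cdot)=Q(x,\cdot)$, then $m_x(\dt v)$ is proportional to $Q(x,\dt v)/\lambda(x,v)$.

\begin{Theo}\label{iff}
Let $d\geq1$ and assume \Ass1--\Ass3. The following are equivalent.
\begin{enumerate}
\item[(i)] The process is exponentially ergodic.
\item[(ii)] There is a $C^1$ function $W:\RR^d\to[0,\infty)$ with bounded gradient such that
\[
\limsup_{|x|\to\infty}\ b(x)\cdot\nabla W(x)<0 .
\]
\item[(iii)] There are $R,C>0$ such that every Lipschitz path $\gamma:[0,T]\to\{|x|>R\}$ satisfies
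\[
T\leq C\Big(|\gamma(0)|+\int_0^T|\gamma'(t)-b(\gamma(t))|\,\dt t\Big).
\]
\end{enumerate}
If $W$ is as in (ii), then $\liminf_{|x|\to\infty}W(x)/|x|>0$, and for all small $\alpha>0$ there are $C,\omega>0$ such that $\|P_t(z,\cdot)-\pi\|_{\expo^{\alpha W}}\leq C\expo^{\alpha W(x)-\omega t}$.
\end{Theo}

In this class, exponential ergodicity thus depends on $\lambda$ and $Q$ only through $b$. No symmetry, monotonicity or gradient structure is assumed.

\bigskip
Several of our tools are classical. Lyapunov functions of the form $\expo^{\alpha|x|}\varphi(\theta)$ come from \cite{FGM16,BR,F}; what is new in Theorem \ref{main} is the optimal profile $\varphi$ and the matching examples. Averaging through a Poisson equation is standard \cite{PS}, and averaging for piecewise-deterministic processes is studied in \cite{FGR}. Deducing stability from an averaged vector field is the idea behind the methods of \cite{FMM,FMMP}. The main step of Theorem \ref{iff} goes the other way: it extracts a Lipschitz function of the position from exponential ergodicity alone.

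Section \ref{prelim} collects two ergodic theorems and a minorization. Theorem \ref{main}(a) is proved in Section \ref{secmain}, and Theorem \ref{main}(b) in Section \ref{secmoments}. Section \ref{secslow} contains the proof of Theorem \ref{iff}, its explicit forms, and a comparison of the two theorems.

\section{Preliminaries}\label{prelim}

\subsection{About ergodicity}

We use Harris' theorem in the following form. We include its short proof, which is that of Hairer and Mattingly \cite{HM}.

\begin{Theo}\label{harris}
Assume \Hyp0. Let $U:E\to[1,\infty)$ be Borel with bounded sublevel sets. Suppose that there are $N>0$, $\gamma\in(0,1)$ and $C>0$ such that $P_NU\leq\gamma U+C$, and $P_tU\leq CU$ for $t\leq N$. Then there is a unique invariant probability measure $\pi$. It satisfies $\pi(U)<\infty$ and $\|P_t(z,\cdot)-\pi\|_U\leq C'U(z)\expo^{-\omega t}$ for some $C',\omega>0$.
\end{Theo}

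\begin{proof}
Put $B=C/(1-\gamma)$ and $A=4B/(1-\gamma)$. Every positive multiple $T$ of $N$ satisfies $P_TU\leq\gamma U+B$. The distance in \Hyp0 is nonincreasing in time, so we can choose such a $T$, and $\varepsilon>0$, for which the inequality of \Hyp0 holds on $\{U\leq A\}$. Let $\xi=\varepsilon/(2B)$ and $S=U(z)+U(z')$. Then
\[
\|P_T(z,\cdot)-P_T(z',\cdot)\|_{1+\xi U}\leq
\begin{cases}
2-\varepsilon+\xi\gamma S&\text{if }S\leq A,\\
2+\xi\frac{1+\gamma}2S&\text{if }S>A.
\end{cases}
\]
Both bounds are at most $q(2+\xi S)$ for some $q<1$. If $\mu\neq0$ is a signed measure of mass zero, integration against $\mu_+\otimes\mu_-/\mu_+(E)$ gives $\|\mu P_T\|_{1+\xi U}\leq q\|\mu\|_{1+\xi U}$. Hence $P_T$ has a unique fixed point $\pi$ among the probability measures that integrate $U$. Each $\pi P_t$ is such a fixed point, so $\pi$ is invariant. The estimate at all times follows from the bound on $P_tU$. It implies uniqueness by dominated convergence.
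\end{proof}

We shall also need a converse. Recall that a set $F$ is petite for a Markov kernel $P$ if $\sum_ka_kP^k(z,\cdot)\geq\mu$ for all $z\in F$, for some probability sequence $(a_k)$ and some nonzero measure $\mu$.

\begin{Theo}[{\cite[Theorem 15.0.1]{MT}}]\label{MT}
Let $P$ be an irreducible aperiodic Markov kernel on $E$ with an invariant probability measure $\pi$. Suppose that there is a petite set $F$ with $\pi(F)>0$ such that $\sup_{z\in F}|P^k(z,F)-\pi(F)|$ tends to $0$ geometrically. Then there are a petite set $F'$, constants $\gamma\in(0,1)$ and $B<\infty$, and a measurable function $U:E\to[1,\infty]$, finite at some point, such that $PU\leq\gamma U+B\one_{F'}$.
\end{Theo}

\subsection{Description of the process}

Between two jumps the velocity is constant and, away from the origin,
\begin{equation}\label{flow}
\frac{\dt}{\dt t}|X_t|=\theta(Z_t),\qquad
\frac{\dt}{\dt t}\theta(Z_t)=\frac{|V_t|^2-\theta(Z_t)^2}{|X_t|}\in\Big[0,\frac1{|X_t|}\Big].
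\end{equation}
We always have $|X_t-X_0|\leq t$. In \eqref{gen}, the term $v\cdot\nabla_xh$ stands for the derivative along the run. If $h$ is Borel, bounded on bounded sets and $C^1$ along runs, then $h(Z_t)-\int_0^tLh(Z_s)\dt s$ is a local martingale \cite{Dav}.

Minorizations obtained by prescribing several jumps are common \cite{DBCD,EY1,EY2}. The next one uses only the randomness of the jump times to spread the position, so that $\nu$ needs no density.

\begin{Lem}\label{minor}
Let $Q_0$ be non-degenerate and $r,c,\Lambda>0$. There are $t_0,\rho>0$ and $c_1\in(0,1)$ with the following property. Let $\mu_y$ be the product of the uniform law on $\cB(y,\rho)$ and of $\nu$. If $\lambda\leq\Lambda$ and $K\geq cQ_0$ on $\cB(y,r)\times\cV$, then
\[
P_t((x,v),\cdot)\geq c_1\mu_y\qquad\text{for }|x-y|\leq2\rho,\ v\in\cV,\ t\in[t_0,2t_0].
\]
\end{Lem}

\begin{proof}
Choose $w_1,\dots,w_m$ in the support of $\nu$ such that $0$ is interior to their convex hull. The affine map $s\mapsto\sum s_iw_i$ sends the hyperplane $\{\sum s_i=1\}$ onto $\RR^d$, and sends some point with positive coordinates to $0$. Add $m-1-d$ affine coordinates to make it a bijection onto $\RR^{m-1}$. This bijection and its inverse vary continuously when the $w_i$ are perturbed. Hence there are neighbourhoods $O_i$ of $w_i$ and $\delta,c'\in(0,1)$ such that, whenever $u_i\in O_i$, the image of Lebesgue measure on $\{s_i>0,\ \sum s_i=1\}$ under $s\mapsto\sum s_iu_i$ dominates $c'$ times Lebesgue measure on $\cB(0,\delta)$.

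Put $t_0=r/4$, $\rho=\delta t_0/8$ and $k=(m+1)n$. Up to time $2t_0$ the position stays in $\cB(y,r)$. Keeping only the trajectories with exactly $k$ jumps, we obtain for $f\geq0$ and $v_0=v$
\[
P_tf(x,v)\geq\expo^{-\Lambda t}c^k\int\prod_{j=1}^kQ_0(v_{j-1},\dt v_j)
\int_{s_j>0,\ s_0+\dots+s_k=t}f\Big(x+\sum_{j=0}^ks_jv_j,\,v_k\Big)\dt s .
\]
Restrict the integral to $v_{in}\in O_i$ for $1\leq i\leq m$, and to $s_j<\rho/(k+1)$ for $j\notin\{n,2n,\dots,mn\}$. Fix these short durations. They contribute a displacement $\xi$ with $|\xi|\leq\rho$, and leave a total time in $[t_0/2,2t_0]$ to the other $m$ runs. By scaling, integration over those $m$ durations gives the final position a density bounded below on $\cB(x+\xi,4\rho)$, which contains $\cB(y,\rho)$. Finally, under $Q_0$ the law of $(v_n,v_{2n},\dots,v_k)$ dominates $c_0^{m+1}\nu^{\otimes(m+1)}$, and $\nu(O_i)>0$. This gives $P_tf(x,v)\geq c_1\mu_y(f)$.
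\end{proof}

\section{Main result}\label{secmain}

\subsection{A Lyapunov function}

Assume \Hyp1--\Hyp4 and let $0<\alpha<\alpha_*$. Since $\alpha+p\lambda_{\max}/\kappa<p\ell$, we can choose $\sigma$ such that
\[
\frac{\alpha}{p\ell}<\sigma<\frac{\alpha}{\alpha+p\lambda_{\max}/\kappa}<1 .
\]
Now $p/\kappa=\max\big(1/\theta_1,(1-p)/\theta_0\big)$. The upper bound on $\sigma$ therefore gives, for some small $\delta\in(0,\delta_0)$,
\begin{equation}\label{choice}
\lambda_{\max}\sigma<\alpha(\theta_1-\delta)(1-\sigma),\qquad
(1-p)\lambda_{\max}\sigma<\alpha(\theta_0-\delta)(1-\sigma).
\end{equation}
Let $\varphi:[-1,1]\to[1-\sigma,1]$ be $C^1$, equal to $1-\sigma$ on $[-1,-\theta_0]$ and to $1$ on $[-\theta_0+\delta,1]$. Let $\zeta:\RR_+\to[0,1]$ be $C^1$, equal to $0$ on $[0,\Delta]$ and to $1$ on $[\Delta+1,\infty)$. Define
\[
H(x,v)=1+\zeta(|x|)\,\expo^{\alpha|x|}\varphi(\theta(x,v)).
\]

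\begin{Prop}\label{lyap}
There are $\eta,R,C>0$ such that $LH\leq-\eta H+C\one_{E_R}$.
\end{Prop}

\begin{proof}
We have $LH=0$ for $|x|<\Delta$. For $|x|\geq\Delta$, put $Q\varphi=\int\varphi(\theta(x,v'))Q(x,v,\dt v')$ and
\[
J=\alpha\theta\varphi(\theta)+\lambda(x,v)\big(Q\varphi-\varphi(\theta)\big).
\]
By \eqref{flow},
\begin{equation}\label{LH}
LH\leq\zeta(|x|)\expo^{\alpha|x|}\Big(J+\frac{\|\varphi'\|_\infty}{|x|}\Big)+|\zeta'(|x|)|\,\expo^{\alpha|x|}.
\end{equation}
We always have $Q\varphi\leq1$, and \Hyp3 gives $Q\varphi\leq1-p\sigma$ when $\theta>-\bar\theta$. Put $\delta_1=\min(\delta_0,\bar\theta)$. There are four cases.
\begin{itemize}
\item If $\theta\leq-\theta_0+\delta$ and $\theta\leq-\bar\theta$, then $\theta\leq-\theta_1+\delta$, and by \Hyp2
\[
J\leq-\alpha(\theta_1-\delta)(1-\sigma)+\lambda_{\max}\sigma .
\]
\item If $\theta\leq-\theta_0+\delta$ and $\theta>-\bar\theta$, then by \Hyp2
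\[
J\leq-\alpha(\theta_0-\delta)(1-\sigma)+(1-p)\lambda_{\max}\sigma .
\]
\item If $-\theta_0+\delta<\theta\leq-\delta_1$, then $\varphi(\theta)=1$ and $J\leq-\alpha\delta_1$.
\item If $\theta>-\theta_0+\delta$ and $\theta>-\delta_1$, then $\varphi(\theta)=1$ and $\theta>-\bar\theta$. By \Hyp4 and \Hyp1,
\[
J\leq\alpha\theta-p\sigma\lambda\leq-\Big(p\sigma-\frac\alpha\ell\Big)\lambda
\leq-\Big(p\sigma-\frac\alpha\ell\Big)\min(\lambda_{\min},\ell\delta_0).
\]
\end{itemize}
By \eqref{choice} and the lower bound on $\sigma$, the four bounds are negative constants. So $J\leq-3\eta$ for some $\eta>0$. By \eqref{LH}, $LH$ is bounded above on bounded sets, and $LH\leq-2\eta\expo^{\alpha|x|}\leq-\eta H$ for large $|x|$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Proposition \ref{lyap}, $\expo^{\eta t}(H(Z_t)-C/\eta)$ is a local supermartingale. It is bounded on finite time intervals, so $P_tH\leq\expo^{-\eta t}H+C/\eta$. The ratio $H/\expo^{\alpha|x|}$ is bounded above and below by positive constants. Theorem \ref{harris} with $U=H$ gives the result.
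\end{proof}

Under the global hypotheses of \cite{F} and for locally bounded rates, non-degeneracy in an arbitrarily small neighbourhood of the origin is enough for \Hyp0.

\begin{Prop}\label{access}
Suppose that $\lambda$ is bounded on bounded sets, that $\inf\lambda>0$, and that \Hyp3 holds for all $x\neq0$. Suppose also that $Q\geq cQ_0$ on $E_r$, for some $c,r>0$ and some non-degenerate $Q_0$. Then for every $R$ there are $T,\varepsilon>0$ such that $P_T(z,\cdot)\geq\varepsilon\mu_0$ on $E_R$, with $\mu_0$ as in Lemma \ref{minor}. In particular \Hyp0 holds.
\end{Prop}

\begin{proof}
Take $t_0,\rho,c_1$ from Lemma \ref{minor}, applied at $y=0$. Put $\theta_2=\min(\theta_0,\bar\theta)$, $h=\rho\theta_2/2$ and $h'=h\theta_2/4$. Start from a state with $2\rho<|x|\leq R$, and consider the following event. If $\theta\leq-\theta_2$, there is no jump during a time $h$. If $\theta>-\theta_2$, the first jump occurs before $h'$, leads to $\theta\leq-\theta_0$, and is followed by a time $h$ without jumps.

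On this event $\rho\leq|X|\leq R+\rho$. Since $\theta$ is nondecreasing along runs, \Hyp3 applies at the first jump in the second case. So the event has probability at least
\[
p\big(1-\expo^{-h'\inf\lambda}\big)\exp\Big(-h\sup_{E_{R+\rho}}\lambda\Big).
\]
During the run of length $h$ we have $\theta\leq-\theta_2+h/\rho=-\theta_2/2$, by \eqref{flow}. Thus $|X|$ decreases in total by at least $h\theta_2/2-h'=h'$. Repeating this at most $\lceil R/h'\rceil$ times, we find $T',\varepsilon'>0$ such that, from any point of $E_R$, the process hits $E_{2\rho}$ by time $T'$ with probability at least $\varepsilon'$.

By iterating Lemma \ref{minor}, $P_t(z,\cdot)\geq c_1^j\mu_0$ for $z\in E_{2\rho}$ and $t\in[jt_0,2jt_0]$. Finitely many of these intervals cover $[t_0,T'+t_0]$. The strong Markov property gives the claim with $T=T'+t_0$.
\end{proof}

\section{Exponential moments and optimality}\label{secmoments}

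We now build processes for which the estimates of Section \ref{secmain} lose nothing. Let $\cV=\cB(0,1)$, fix $u\in(0,1]$, and write $e=x/|x|$ (a fixed unit vector if $x=0$). Let $\lambda=g(\theta)$, where $g$ is Borel, bounded above and below by positive constants, and
\[
g=\lambda_{\max}\ \text{ on }[-1,0],\qquad g(u)=\ell u .
\]
For $|x|>1$ the kernel is defined as follows.
\begin{itemize}
\item If $\kappa=p\theta_1$, put $w=\theta_1$. Let $Q=p\delta_{-we}+(1-p)\delta_{ue}$ when $\theta>-\bar\theta$, and $Q=\delta_{ue}$ otherwise.
\item If $\kappa<p\theta_1$, which forces $p<1$, put $w=\theta_0$. Let $Q=p\delta_{-we}+(1-p)\delta_{ue}$ for all $v$.
\end{itemize}
For $|x|\leq1$ let $Q=p'\delta_{-e}+(1-p')\nu$, where $\nu$ is uniform on $\cV$, $p'=p$ if $p<1$, and $p'=1/2$ if $p=1$. Then \Hyp3 holds with constant $p$ for $|x|>1$, and with constant $p'$ for all $x\neq0$. So Proposition \ref{access} applies and \Hyp0 holds.

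\begin{Prop}\label{sharp}
Whatever the sign of $\alpha_*$, every invariant probability measure $\pi$ of this process satisfies $\int\expo^{\alpha_*|x|}\dt\pi=\infty$.
\end{Prop}

\begin{proof}
Let $A_+=\{|x|>1,\ v=ue\}$ and $A_-=\{|x|>1,\ v=-we\}$. Let $\pi_\pm$ be the image of $\pi|_{A_\pm}$ under $z\mapsto|x|$. The process jumps from $A_+$ to $A_-$ at rate $p\ell u$. It jumps from $A_-$ to $A_+$ at rate $\lambda_{\max}$ in the first case above, and at rate $(1-p)\lambda_{\max}$ in the second. In both cases this rate equals $wp\lambda_{\max}/\kappa$.

First, $\pi_+\neq0$. Indeed $\pi$ dominates a multiple of $\mu_0$, by Proposition \ref{access}. From any state with $v\neq0$ the process can run into $\{|x|>2,\ \theta>0\}$ and then reach $A_+$ in one or two jumps. It thus spends a positive time in $A_+$ with positive probability.

Next, $\pi$ does not charge $B=\{|x|>1,\ \theta<0\}\setminus A_-$. By \eqref{flow}, a run that is in $B$ at some time was in $B$ at all its earlier times, and no jump lands in $B$. Hence $Z_t\in B$ implies that no jump has occurred, and $\pi(B)\leq\expo^{-t\inf g}$ for all $t$.

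Let $f\in C^1_c((1,\infty))$. The functions $h=f(|x|)$ and $h=f(|x|)\one_{A_+}$ are $C^1$ along runs, and $h$ and $Lh$ are bounded. So $\pi(Lh)=0$ for both. The first gives $\int\theta f'(|x|)\dt\pi=0$. Thus the image of $\theta\pi$ under $z\mapsto|x|$ is a multiple of Lebesgue measure on $(1,\infty)$, and it vanishes there because it is finite. Since $\pi(B)=0$, it follows that
\[
w\pi_-\geq u\pi_+ .
\]
For the second function, with $f\geq0$, we have $Lh\geq0$ outside $A_+$. Therefore
\[
0\geq u\int(f'-p\ell f)\,\dt\pi_++\frac{wp\lambda_{\max}}\kappa\int f\,\dt\pi_-\geq u\int(f'-\alpha_*f)\,\dt\pi_+ .
\]
This says that the distribution $\expo^{\alpha_*r}\pi_+(\dt r)$ has a nonnegative derivative on $(1,\infty)$. It is thus a nondecreasing function. Being nonnegative and nonzero, it has infinite integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $u=1$ and $g=\ell$ on $(0,1]$. Then \Hyp0--\Hyp4 hold with $\Delta=2$ and $\lambda_{\min}=\min(\ell,\lambda_{\max})$. If $\kappa\ell\leq\lambda_{\max}$, then $\expo^{\alpha_*|x|}\leq1$, and Proposition \ref{sharp} rules out an invariant probability measure. If $\kappa\ell>\lambda_{\max}$, it gives the stated divergence.
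\end{proof}

\begin{Rema}\label{bothsharp}
In the parametrization of \cite{F}, each of the conditions $\beta>1/\kappa$ and $\theta_*<\kappa\lambda_{\min}/\lambda_{\max}$ has the best possible constant. For $\beta=1/\kappa$, take $u=1$ and $g=\beta\lambda_{\max}$ on $(0,1]$. For $\theta_*>\kappa\lambda_{\min}/\lambda_{\max}$ and any $\beta\geq1$, take $u=\kappa\lambda_{\min}/\lambda_{\max}$, with $g=\lambda_{\min}$ on $(0,\theta_*)$ and $g=\beta\lambda_{\max}$ on $[\theta_*,1]$. In both cases Proposition \ref{sharp} applies with $\alpha_*=0$, so there is no invariant probability measure.
\end{Rema}

\section{The case of slowly varying coefficients}\label{secslow}

Throughout this section \Ass1 and \Ass2 hold. We take $t_0,\rho,c_1$ and $\mu_y$ from Lemma \ref{minor} with $r=1$, and write $P=P_{t_0}$. Thus
\begin{equation}\label{unif}
P((x,v),\cdot)\geq c_1\mu_y\qquad\text{whenever }|x-y|\leq2\rho .
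\end{equation}
Iterating along the segment from $x$ to $0$ gives $P^k(z,\cdot)\geq c_1^k\mu_0$ for all $k\geq\max(1,|x|/\rho)$. So \Hyp0 holds, $P$ is irreducible and aperiodic, and bounded sets are petite. Conversely, petite sets are bounded. Indeed, if $\sum a_kP^k(z,\cdot)\geq\mu$ and $\mu(E_R)>0$, then $\sum_{kt_0\geq|x|-R}a_k\geq\mu(E_R)$, which bounds $|x|$.

\subsection{Lipschitz Lyapunov functions}

The following criterion involves a function of the position only, and does not use \Ass3.

\begin{Prop}\label{lip}
For a Lipschitz function $G:\RR^d\to[0,\infty)$ and $N>0$, put
\[
\Gamma_N(G)=\limsup_{|x|\to\infty}\ \sup_{v\in\cV}\ \EE_{x,v}\big[G(X_N)-G(x)\big].
\]
\begin{enumerate}
\item[(a)] If $\Gamma_N(G)<0$ for some $N$, then $\liminf_{|x|\to\infty}G(x)/|x|>0$, and the conclusion of Theorem \ref{harris} holds with $U=\expo^{\alpha G}$ for all small $\alpha>0$.
\item[(b)] If the process is exponentially ergodic, there are such a function $G$ and constants $C,\eta>0$ such that $\Gamma_{kt_0}(G)\leq C-\eta k$ for all integers $k\geq1$.
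\end{enumerate}
\end{Prop}

\begin{proof}
(a) Let $Y=G(X_N)-G(x)$, and choose $R,\varepsilon>0$ such that $\EE_{x,v}Y\leq-\varepsilon$ for $|x|>R$. For each such $x$ there is $x'\in\cB(x,N)$ with $G(x')\leq G(x)-\varepsilon$. As $G\geq0$, iterating this step leads into $\cB(0,R)$ after at most $G(x)/\varepsilon$ steps. Hence $|x|\leq R+NG(x)/\varepsilon$.

We have $|Y|\leq D:=N\Lip(G)$. For small $\alpha$ and $|x|>R$,
\[
\EE_{x,v}\expo^{\alpha Y}\leq1-\alpha\varepsilon+\alpha^2D^2<1 .
\]
Moreover $P_t\expo^{\alpha G}\leq\expo^{\alpha D}\expo^{\alpha G}$ on $E$ for $t\leq N$. So Theorem \ref{harris} applies.

\medskip
(b) \emph{Step 1: a geometric drift function.} Convergence in total variation makes $\pi$ invariant. For large $R$, the measurable set
\[
F=\Big\{z\in E_R:\ \sup_k\expo^{\omega kt_0}\|P^k(z,\cdot)-\pi\|_1\leq R\Big\}
\]
has positive $\pi$-measure, and it is petite. Theorem \ref{MT} provides $U\geq1$, finite at some point, with $PU\leq\gamma U+B\one_{F'}$ and $F'$ bounded.

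\emph{Step 2: the function $G$.} Put $G_0(y)=\log\mu_y(U)\in[0,\infty]$. By \eqref{unif}, $(1+B)U(x,v)\geq c_1\mu_y(U)$ for $|x-y|\leq2\rho$. With $C_1=\log((1+B)/c_1)$, this reads
\begin{equation}\label{harnack}
\log U(x,v)\geq G_0(y)-C_1\qquad\text{for }|x-y|\leq2\rho .
\end{equation}
In particular $G_0$ is finite at some point. Exponentiating \eqref{harnack} and integrating against $\mu_{y'}$ gives $G_0(y')\geq G_0(y)-C_1$ for $|y-y'|\leq\rho$. So $G_0$ is finite everywhere, and
\[
|G_0(y)-G_0(y')|\leq C_1\big(1+|y-y'|/\rho\big).
\]
Let $G$ be the convolution of $G_0$ with a smooth, compactly supported probability density. Then $G$ is nonnegative and Lipschitz, and $G-G_0$ is bounded.

\emph{Step 3: the drift from $\mu_y$.} Fix $i\geq0$. If $|y|$ is large, the process started from $\mu_y$ cannot reach $F'$ by time $it_0$, so $\mu_yP^iU\leq\gamma^i\mu_y(U)$. By \eqref{harnack} and Jensen's inequality,
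\[
\mu_yP^iG_0\leq C_1+\mu_yP^i(\log U)\leq C_1+G_0(y)-\eta i,\qquad\eta=-\log\gamma .
\]
Hence $\mu_yP^iG\leq G(y)+C_2-\eta i$ for large $|y|$, with $C_2$ independent of $i$.

\emph{Step 4: the drift from a point.} By \eqref{unif}, $P(z,\cdot)=c_1\mu_x+(1-c_1)\widetilde P(z,\cdot)$, where the Markov kernel $\widetilde P$ moves the position by at most $t_0$. Decomposing according to the first use of the first term,
\[
P^kG(z)=\sum_{j<k}c_1(1-c_1)^j\int\widetilde P^j(z,\dt z')\,\mu_{x'}P^{k-j-1}G+(1-c_1)^k\widetilde P^kG(z).
\]
For fixed $k$ and large $|x|$, Step 3 shows that $P^kG(z)-G(x)$ is at most
\[
\sum_{j<k}c_1(1-c_1)^j\big(jt_0\Lip(G)+C_2-\eta(k-j-1)\big)+(1-c_1)^kkt_0\Lip(G).
\]
This is at most $C-\eta k$, with $C$ independent of $k$.
\end{proof}

\subsection{The averaged velocity}

Let $\mathsf A_xf(v)=\int(f(v')-f(v))K(x,v,\dt v')$ be the frozen generator. Keeping the trajectories with exactly $n$ jumps, we see that its transition kernel at time $1$ dominates $\expo^{-\Lambda}(c\lambda_{\min})^nc_0\nu/n!$. By Doeblin's theorem, it has a unique invariant law $m_x$, to which it converges exponentially fast, uniformly in $(x,v)$. So $b$ is well defined and Borel, and $|b|\leq1$. The function
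\[
\psi_x(v)=\int_0^\infty\big((\expo^{t\mathsf A_x}\mathrm{id})(v)-b(x)\big)\dt t
\]
is bounded by a constant $C_0$ independent of $x$, and solves $\mathsf A_x\psi_x(v)=b(x)-v$.

\begin{Lem}\label{aver}
Assume also \Ass3. For every $r>0$,
\begin{equation}\label{slow}
\sup_{|y-x|\leq r}|b(y)-b(x)|\longrightarrow0\qquad\text{as }|x|\to\infty .
\end{equation}
Moreover there is $C$ such that, for every $N>0$,
\begin{equation}\label{lln}
\limsup_{|x|\to\infty}\ \sup_{v\in\cV}\ \EE_{x,v}\big|X_N-x-Nb(x)\big|\leq C\big(1+\sqrt N\big).
\end{equation}
\end{Lem}

\begin{proof}
For $|y-x|\leq r$, Assumption \Ass3 gives
\begin{equation}\label{diff}
|(\mathsf A_y-\mathsf A_x)\psi_x|\leq2C_0\varepsilon_r(x)+4C_0\Lambda\one_{D_x}.
\end{equation}
Invariance of $m_y$ gives $\lambda_{\min}m_y(D_x)\leq\int K(y,v,D_x)\,m_y(\dt v)\leq\Lambda\varepsilon_r(x)$, and also
\[
b(y)-b(x)=-m_y(\mathsf A_x\psi_x)=m_y\big((\mathsf A_y-\mathsf A_x)\psi_x\big).
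\]
Together with \eqref{diff}, this proves \eqref{slow}.

Now start the process from $(x,v)$ and apply Dynkin's formula to $(y,v')\mapsto y+\psi_x(v')$:
\[
X_N-x-Nb(x)=\psi_x(v)-\psi_x(V_N)+\mathcal M_N+\int_0^N(\mathsf A_{X_s}-\mathsf A_x)\psi_x(V_s)\,\dt s .
\]
The martingale $\mathcal M$ is a compensated sum of jumps of size at most $2C_0$, occurring at rate at most $\Lambda$. Hence $\EE|\mathcal M_N|^2\leq4C_0^2\Lambda N$. The probability that some jump before time $N$ lands in $D_x$ is at most $\Lambda N\varepsilon_N(x)$. If none does, the velocity can be in $D_x$ only during the first run. Therefore
\[
\EE_{x,v}\int_0^N\one_{D_x}(V_s)\,\dt s\leq\frac1{\lambda_{\min}}+\Lambda N^2\varepsilon_N(x),
\]
and \eqref{lln} follows from \eqref{diff} with $r=N$.
\end{proof}

\subsection{Proof of Theorem \ref{iff}}

All terms $o(1)$ below refer to $|x|\to\infty$. If $W$ is $C^1$ with bounded gradient, \eqref{slow} gives, for fixed $N$,
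\begin{equation}\label{euler}
W(x+Nb(x))-W(x)=\int_0^N(b\cdot\nabla W)(x+sb(x))\,\dt s+o(1).
\end{equation}
We use an intermediate condition:
\begin{itemize}
\item[$(*)$] there are a Lipschitz function $G:\RR^d\to[0,\infty)$ and $N>0$ such that
\[
\limsup_{|x|\to\infty}\big(G(x+Nb(x))-G(x)\big)<0 .
\]
\end{itemize}

\begin{proof}[Proof of Theorem \ref{iff}]
\emph{(ii) implies (i).} Multiplying $W$ by a constant, assume that $b\cdot\nabla W\leq-1$ outside a ball. By \eqref{euler} and \eqref{lln},
\[
\Gamma_N(W)\leq-N+C\Lip(W)\big(1+\sqrt N\big),
\]
which is negative for large $N$. Proposition \ref{lip}(a) gives (i) and the last assertion of the theorem.

\medskip
\emph{(i) implies $(*)$.} Take $G$ from Proposition \ref{lip}(b) and $N=kt_0$. By \eqref{lln}, the upper limit in $(*)$ is at most $C-\eta k+C\Lip(G)(1+\sqrt{kt_0})$. This is negative for large $k$.

\medskip
\emph{$(*)$ implies (ii).} Mollifying $G$ at a small scale changes it uniformly little, so we may assume that $G$ is smooth. Let $\tilde b$ be the convolution of $b$ with a smooth, compactly supported probability density. Its Jacobian matrix $D\tilde b$ is bounded, and by \eqref{slow} we have $\tilde b-b=o(1)$ and $D\tilde b=o(1)$. The function
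\[
W(x)=\int_0^NG\big(x+s\tilde b(x)\big)\dt s
\]
is nonnegative and $C^1$, with bounded gradient. Moreover
\begin{align*}
\tilde b(x)\cdot\nabla W(x)&=\int_0^N\nabla G\big(x+s\tilde b(x)\big)\cdot\big(\tilde b(x)+sD\tilde b(x)\tilde b(x)\big)\dt s\\
&=G\big(x+N\tilde b(x)\big)-G(x)+o(1).
\end{align*}
Replacing $\tilde b$ by $b$ on both sides costs $o(1)$, and (ii) follows.

\medskip
\emph{(ii) implies (iii).} Assume that $b\cdot\nabla W\leq-1$ for $|x|>R\geq1$. Along $\gamma$ we have $\frac{\dt}{\dt t}W(\gamma)\leq-1+\Lip(W)|\gamma'-b(\gamma)|$ almost everywhere. Integrate, and use $W(\gamma(T))\geq0$ and $W(\gamma(0))\leq(W(0)+\Lip(W))|\gamma(0)|$.

\medskip
\emph{(iii) implies $(*)$.} For $|x|>R$ let
\[
G(x)=\sup\Big(T-C\int_0^T|\gamma'-b(\gamma)|\,\dt t\Big),
\]
the supremum being over $T\geq0$ and Lipschitz paths in $\{|\cdot|>R\}$ that start at $x$. By (iii), $0\leq G(x)\leq C|x|$. If the segment $[x,y]$ lies in $\{|\cdot|>R\}$, we can travel along it in an arbitrarily short time and then follow any path from $y$. Hence $G(x)\geq G(y)-C|x-y|$, and $G$ is locally $C$-Lipschitz. Starting instead with $t\mapsto x+tb(x)$, $0\leq t\leq1$, and using \eqref{slow}, we get
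\[
G(x)\geq G(x+b(x))+1-o(1).
\]
Multiply $G$ by a smooth cutoff equal to $0$ on $\cB(0,R+1)$ and to $1$ outside $\cB(0,R+2)$. The result is Lipschitz on $\RR^d$ and satisfies $(*)$ with $N=1$.
\end{proof}

\subsection{Explicit criteria}

\begin{Cor}\label{dimone}
Let $d=1$ and assume \Ass1--\Ass3. The process is exponentially ergodic if and only if $\limsup_{x\to+\infty}b(x)<0<\liminf_{x\to-\infty}b(x)$.
\end{Cor}

\begin{proof}
For sufficiency take $W=\sqrt{1+x^2}$. Conversely, let $W$ be as in (ii). Since $|b|\leq1$, the continuous function $W'$ stays away from $0$ near $\pm\infty$. Since $W\geq0$, it has the sign of $x$ there. As $W'$ is bounded, the conditions on $b$ follow.
\end{proof}

The next criterion is an analogue of Khasminskii's angular average for linear stochastic systems \cite{Kh}.

\begin{Cor}\label{homog}
Let $d\geq2$ and assume \Ass1--\Ass3. Suppose that $b(x)-b_\infty(x/|x|)\to0$ as $|x|\to\infty$, with $b_\infty$ continuous on the unit sphere $\cS$. Write $b_\infty(e)=a(e)e+\tau(e)$ with $\tau(e)\perp e$. The process is exponentially ergodic if and only if $\int a\,\dt\varsigma<0$ for every probability measure $\varsigma$ on $\cS$ such that
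\begin{equation}\label{inv}
\int\tau\cdot\nabla_\cS h\,\dt\varsigma=0\qquad\text{for all }h\in C^1(\cS).
\end{equation}
\end{Cor}

\begin{proof}
The condition is equivalent to the existence of $h\in C^1(\cS)$ with $a+\tau\cdot\nabla_\cS h<0$ on $\cS$. Such an $h$ clearly implies it. If there is no such $h$, the Hahn--Banach theorem separates the affine space $\{a+\tau\cdot\nabla_\cS h\}$ from the open cone of negative continuous functions. After normalization, this gives a probability measure satisfying \eqref{inv} and $\int a\,\dt\varsigma\geq0$.

Given $h$, let $W(x)=|x|\expo^{h(x/|x|)}$, modified near the origin. Then $b_\infty\cdot\nabla W=\expo^h(a+\tau\cdot\nabla_\cS h)$, so (ii) holds.

Conversely, let $W$ satisfy (ii), normalized so that $b_\infty(x/|x|)\cdot\nabla W(x)\leq-1$ for large $|x|$. Put
\[
W_T(x)=\frac1T\int_T^{2T}\expo^{-s}W(\expo^sx)\,\dt s,\qquad g=W_T|_\cS .
\]
For large $T$ we have $b_\infty\cdot\nabla W_T\leq-1$ on $\cS$, and $g>0$ because $W$ grows linearly. Also, uniformly in $e\in\cS$,
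\[
e\cdot\nabla W_T(e)-g(e)=\frac1T\Big[\expo^{-s}W(\expo^se)\Big]_{s=T}^{s=2T}=O(1/T).
\]
Hence $ag+\tau\cdot\nabla_\cS g<0$ for large $T$, and we take $h=\log g$.
\end{proof}

\begin{Rema}\label{plane}
Let $d=2$ and let $b_\infty$ be Lipschitz. View $a$ and $\tau$ as scalar functions of the angle $\phi$. Then \eqref{inv} means that $\tau\varsigma$ is a multiple of $\dt\phi$. If $\tau$ vanishes somewhere, $1/|\tau|$ is not integrable, so this multiple is zero. The criterion is then that $a<0$ at every zero of $\tau$. If $\tau$ never vanishes, the criterion is $\int_0^{2\pi}a/|\tau|\,\dt\phi<0$.
\end{Rema}

Finally, consider the chemotaxis model of Evans and Yolda\c s \cite{EY1}. They proved, under their hypotheses on the response function, that the condition below is sufficient. We show that it is also necessary.

\begin{Cor}\label{chemo}
Let $Q$ be uniform on $\cV=\cB(0,1)$ and let $\lambda(x,v)=1-\chi\Psi(v\cdot\nabla M(x))$ with $\chi\in(0,1)$. Suppose that $\Psi$ is continuous and odd, with $0<\Psi\leq1$ on $(0,\infty)$. Suppose that $M$ is $C^2$, with $\nabla M$ bounded and $\nabla^2M\to0$ at infinity. The process is exponentially ergodic if and only if
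\[
\lim_{|x|\to\infty}M(x)=-\infty\qquad\text{and}\qquad\liminf_{|x|\to\infty}|\nabla M(x)|>0 .
\]
\end{Cor}

\begin{proof}
Assumptions \Ass1--\Ass3 hold with $D_x=\emptyset$, and $m_x(\dt v)$ is proportional to $\dt v/\lambda(x,v)$. By rotational symmetry and by pairing $v$ with $-v$, we find that $b$ points along $\nabla M$ and $|b|=B(|\nabla M|)$. Here $B$ is continuous, $B(0)=0$, and $B>0$ on $(0,\infty)$. For sufficiency, take $W=\sup M-M$.

Conversely, let $W$ be as in (ii). Then $|b|$, and hence $|\nabla M|$ and $b\cdot\nabla M$, are bounded below by positive constants at infinity. By \eqref{euler} there are $R,\varepsilon>0$ such that, for $|x|>R$, the step $x\mapsto x+b(x)$ decreases $W$ and increases $M$ by at least $\varepsilon$. Since $W\geq0$, the iterates enter $\cB(0,R)$. Since $|b|\leq1$, this takes at least $|x|-R$ steps. Therefore $M(x)\leq\max_{\cB(0,R)}M-\varepsilon(|x|-R)$.
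\end{proof}

\subsection{Comparison between the two theorems}

Neither theorem contains the other. Theorem \ref{main} allows unbounded rates, rates that vanish on inward runs, and coefficients that oscillate arbitrarily in $x$. It needs a bias that is large enough and directed towards the origin.

Theorem \ref{iff} needs \Ass1--\Ass3, but detects an arbitrarily weak bias of any geometry. For example, let $d=2$, let $\cV$ be the unit disc with uniform law $\nu$, and let $(e_r,e_\phi)$ be the polar frame. For a smooth periodic function $a$ with $|a|\leq1$, take
\[
\lambda=1,\qquad Q(x,v,\dt v')=\Big(1+\tfrac14\big(a(\phi)e_r+e_\phi\big)\cdot v'\Big)\nu(\dt v'),
\]
with $Q=\nu$ at the origin. Assumptions \Ass1--\Ass3 hold, and $b=(a(\phi)e_r+e_\phi)/16$. By Remark \ref{plane}, the process is exponentially ergodic if and only if $\int_0^{2\pi}a\,\dt\phi<0$. This can happen although the jump rate is constant and the averaged radial velocity points outwards in every direction outside an arbitrarily short arc.

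\end{document}
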